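\documentclass[final]{siamltex}
\usepackage{amsmath,amssymb}

\newtheorem{assumption}{Assumption}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\x}{{\bf x}}
\newcommand{\xb}{\bar{\bf x}}
\newcommand{\z}{{\bf z}}
\newcommand{\zb}{\bar{\bf z}}
\newcommand{\en}{{\bf e}_n}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\eps}{\varepsilon}

\title{The Sharp Logarithmic Modulus of Smooth Fit in Singular Control of One Coordinate}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider singular control, at constant proportional cost, of one coordinate of a uniformly elliptic diffusion whose coefficients are bounded, Lipschitz and independent of that coordinate. The derivative $H$ of the holding cost in the controlled variable is bounded and strictly increasing in that variable, and it makes control worthwhile far from the origin in both directions. Joint convexity is not assumed. If $H$ has H\"older smoothness of order $s\in(0,2]$, we show that the value function is $C^2$ and that its Hessian has local modulus of continuity $o(|\log r|^{-s})$. Examples with planar Brownian motion show that no fixed modulus of this smaller order can replace the bound. For $s=2$ the examples have $C^\infty$ costs, so more smoothness does not improve the exponent $2$, and the Hessian need not be H\"older continuous. H\"older continuity does hold if two level sets of $H$ are Lipschitz graphs, as assumed in a paper of Yang. It can fail, again for a $C^\infty$ cost, when one of them has modulus $r\log^2(1/r)$.
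\end{abstract}

\section{Introduction and Problem Formulation}

The principle of smooth fit asserts that the value function of a singular control problem is $C^2$ across the boundary of the region of inaction. When only one coordinate is controlled, the principle can be approached through the derivative of the value function in that coordinate, which is the value of a stopping problem or of a Dynkin game. Taksar \cite{Taksar85} and Fukushima and Taksar \cite{FT02} followed this route in dimension one. Yang \cite{Yang} carried it to $\R^n$, for holding costs that are convex in the controlled variable only. He obtained a $C^2$ value function under three geometric hypotheses. Two level sets $a,b$ of the data are Lipschitz graphs (Assumption 3.1 there), certain cone conditions hold (Assumptions 3.3 and 3.4), and the unknown free boundaries are smooth. This paper determines what is left of smooth fit when all three are removed.

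The known results on higher regularity use stronger structure. Soner and Shreve \cite{SS91} obtained a classical solution of a convex problem with one direction of control by proving that its free boundary is Lipschitz. De Angelis and Stabile \cite{DS19} gave a probabilistic proof of the Lipschitz property under related conditions. Chen and Qian \cite{CQ26} recently studied problems which, in our sign convention, are jointly convex and satisfy a strict curvature condition. Where one constraint binds, they showed that the value function is $C^{2,\theta}$ for every $\theta<1$ but not $C^3$. Dianetti and Ferrari \cite{DF23} characterized optimal policies in convex problems, and Cai, De Angelis and Palczewski \cite{CDP} proved the continuity of stopping surfaces that are monotone in each variable. In the obstacle problem it is known that free boundaries can have corners where the forcing term vanishes; see Yeressian \cite{Yer16} and Liu \cite{Liu26}. We know of no earlier example with smooth data and nondegenerate noise in which smooth fit holds with a Hessian that is not H\"older continuous.

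Let $n\ge2$ and write $\x=(\xb,y)\in\R^{n-1}\times\R$. The controlled process is
\[
d{\bf X}_t=\mu(\bar{\bf X}_t)dt+\sigma(\bar{\bf X}_t)d{\bf B}_t+\en\,(dA^{(1)}_t-dA^{(2)}_t),\qquad {\bf X}_{0-}=\x .
\]
A policy $\mathcal S=(A^{(1)},A^{(2)})$ is any pair of adapted, right continuous, nondecreasing processes with $A^{(i)}_{0-}=0$. Given positive constants $\alpha,f_1,f_2$, put
\[
k_{\mathcal S}(\x)=E_\x\int_{[0,\infty)}e^{-\alpha t}\big(h({\bf X}_t)dt+f_1dA^{(1)}_t+f_2dA^{(2)}_t\big),\qquad W=\inf_{\mathcal S}k_{\mathcal S}.
\]
The generator of the uncontrolled process is denoted by $\LL$.

\begin{assumption}\label{A}
The coefficients $\mu,\sigma$ are bounded and Lipschitz, and $\sigma\sigma^T$ is uniformly elliptic. For some $s\in(0,2]$, and with $\gamma=\min(s,1/2)$, the following hold.
\begin{enumerate}
\item $H=\partial_yh$ is bounded. If $s\le1$, it is uniformly H\"older continuous with exponent $s$. If $s>1$, its gradient is bounded and uniformly H\"older continuous with exponent $s-1$. (Exponent $1$ means Lipschitz.) The function $h(\cdot,0)$ is bounded and uniformly H\"older continuous with exponent $\gamma$.
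\item $H$ is strictly increasing in $y$.
\item For some $R,\eta>0$, we have $H\le-\alpha f_1-\eta$ when $y\le-R$ and $H\ge\alpha f_2+\eta$ when $y\ge R$.
\end{enumerate}
\end{assumption}

As in \cite{Yang}, define $a<b$ by $H(\xb,a(\xb))=-\alpha f_1$ and $H(\xb,b(\xb))=\alpha f_2$. These functions are bounded and continuous. Under Assumption \ref{A} we prove the following.
\begin{itemize}
\item $W$ is $C^2$, and $D^2W$ has modulus $o(|\log r|^{-s})$ on compact sets (Theorem \ref{upper}).
\item Any prescribed modulus which is $o(|\log r|^{-s})$ fails for some cost, and for a $C^\infty$ cost if $s=2$. The free boundary is always continuous, but it can violate any prescribed modulus (Theorem \ref{ex1}).
\item If $a$ and $b$ are Lipschitz, then $D^2W$ is locally H\"older continuous (Theorem \ref{upper}). This is false if $a$ has only the modulus $r\log^2(1/r)$, even for a $C^\infty$ cost (Theorem \ref{ex2}).
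\end{itemize}

The examples are the main point, and they have a simple explanation. Suppose that $-H-\alpha f_1$ is close to $|\xb|^s-\eps^s$ on a range of heights of length $\ell\gg\eps$. The region of inaction then contains a vertical channel of width about $\eps$. The middle of the channel feels its ends only to order $e^{-c\ell/\eps}$, so its walls are vertical up to an error $r=e^{-c\ell/\eps}$. Across such a wall $\LL W$ changes by about $\ell\eps^s$, which is of order $\ell^{1+s}|\log r|^{-s}$. The profile $|\xb|^2$ is smooth, and this is why the exponent stops at $2$.

\begin{remark}
{\rm Our hypotheses do not formally contain those of \cite{Yang}, where $f_1,f_2$ may depend on the state and $H$ is only assumed continuous. We do not use the symmetrizing measure or the square integrability conditions of that paper.}
\end{remark}

Section \ref{sVI} collects standard facts on the variational inequality of the Dynkin game. Section \ref{sGame} estimates the value of the game and the steepness of its stopping boundaries. The upper bound is proved in Section \ref{sControl}, and the examples are built in Section \ref{sEx}.

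\section{A Variational Inequality Problem}\label{sVI}

Assumption \ref{A} is in force throughout. The letters $c,C$ denote positive constants that depend on the data and may change from line to line. Put $\PP=\LL-\alpha$. We use the interior $W^{2,p}$, Harnack and Schauder estimates of \cite[Chapters 6 and 9]{GT}, and the maximum principle in the following form. Let $v$ be bounded and continuous on $\overline\Omega$, with $v\in W^{2,n}_{loc}(\Omega)$. If $\PP v\ge0$ a.e.\ on $\Omega\cap\{v>0\}$ and $v\le0$ on $\partial\Omega$, then $v\le0$. For bounded $\Omega$ this is \cite[Theorem 9.1]{GT}. For unbounded $\Omega$ one first subtracts a small multiple of $C+|\x|^2$.

The Dynkin game with running payoff $H$ and stopping payoffs $-f_1,f_2$ corresponds to the problem (see \cite{BF74,Yang})
\begin{equation}\label{VI}
\begin{gathered}
-f_1\le V\le f_2,\\
-\PP V\ge H\ \hbox{ a.e.\ on }\{V<f_2\},\qquad -\PP V\le H\ \hbox{ a.e.\ on }\{V>-f_1\}.
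\end{gathered}
\end{equation}

\begin{proposition}\label{exist}
Problem (\ref{VI}) has a unique solution in $\bigcap_{p<\infty}W^{2,p}_{loc}$. It has bounded gradient and is nondecreasing in $y$. After enlarging $R$, it equals $-f_1$ for $y\le-R$ and $f_2$ for $y\ge R$.
\end{proposition}

\begin{proof}
Let $\pi$ be the projection of $\R$ onto $[-f_1,f_2]$. The equation $(k-\PP)V_k=H+k\pi(V_k)$ is solved by a contraction in the supremum norm, and the iteration preserves monotonicity in $y$. The maximum principle gives $k|V_k-\pi(V_k)|\le\|H\|_\infty$. Hence $V_k$ is bounded in $W^{2,p}$ on unit balls, uniformly in $k$ and in the ball, and a subsequence converges to a solution. Uniqueness follows from the maximum principle.

For the last claim, let $\psi=c((y+R')^+)^2$. For small $c$ we have $\PP\psi\le\eta$, whatever $R'$ is. Choose $R'$ with $c(R'-R)^2\ge f_1+f_2$ and $R'>R$. Then $V+f_1\le\psi$ on $\{y\le-R\}$ by the maximum principle. The upper side is symmetric.
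\end{proof}

The stopping regions and the continuation region therefore have the form
\[
E_1=\{V=-f_1\}=\{y\le\tilde a(\xb)\},\quad E_2=\{V=f_2\}=\{y\ge\tilde b(\xb)\},\quad E=\{\tilde a<y<\tilde b\}.
\]
Changing the signs of $y,V,H$ exchanges $E_1$ and $E_2$, so we state our estimates only for $E_1$. Put
\[
u=V+f_1,\qquad F=f_1+f_2,\qquad g=-H-\alpha f_1 .
\]
Then $g$ is strictly decreasing in $y$, it vanishes on the graph of $a$, and
\begin{equation}\label{ueq}
\PP u\ge g\ \hbox{ a.e.\ on }\{u>0\},\qquad \PP u=gI_{\{u>0\}}\le g\ \hbox{ a.e.\ on }\{u<F\}.
\end{equation}
Fix $\rho_0\le1$ such that $u$ oscillates by less than $F/16$ on every ball of radius $4\rho_0$. The next lemma is Hopf's barrier argument.

\begin{lemma}\label{hopf}
Let $t\le1$, and let $v\in W^{2,n}$ be continuous with $v\ge0$ and $\PP v\le0$ on $B_t(\z)$. Suppose that $v\ge k$ on $B_{t/4}(\z)$, or that $\PP v\le-k/t^2$ on $B_{t/4}(\z)$. Then $v(\x)\ge ck(1-|\x-\z|/t)$ on $B_t(\z)$.
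\end{lemma}

\begin{proof}
Let $\psi=e^{-\Lambda|\x-\z|^2/t^2}-e^{-\Lambda}$. For a large constant $\Lambda$ we have $\PP\psi\ge0$ on $B_t\setminus B_{t/4}$ and $\PP\psi\ge-C/t^2$ on $B_t$. In the first case compare $v$ with $k\psi$ on the annulus. In the second compare it with $ck\psi$ on the ball.
\end{proof}

In particular $u>0$ wherever $g<0$. Thus $g\ge0$ on $E_1$.

\section{The Dynkin Game and Its Value Function}\label{sGame}

\subsection{Regularity of the Value Function}

We begin with the classical quadratic growth bound \cite{Caf98}. If $\x_0\in E_1$ and $t\le\rho_0$, then
\begin{equation}\label{growth}
\sup_{B_t(\x_0)}u+t\sup_{B_t(\x_0)}|\nabla u|\le Ct^2\sup_{B_{4t}(\x_0)}|g| .
\end{equation}
Indeed $u\ge0$, $u(\x_0)=0$ and $|\PP u|\le|g|$ on $B_{4t}(\x_0)$. Harnack's inequality bounds $u$ on $B_{2t}(\x_0)$, and the $W^{2,p}$ estimate then bounds $\nabla u$.

The next lemma is what allows exponents $s>1$. It says that on $E_1$ the function $g$ obeys Glaeser's inequality for nonnegative functions \cite{Gl63}, although $g$ changes sign.

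\begin{lemma}\label{glaeser}
Let $\x_0\in E_1$ and $m=g(\x_0)$. If $s>1$, then $|\nabla g(\x_0)|\le Cm^{1-1/s}$. For all $s\in(0,2]$, $\x\in\R^n$ and $t\le1$,
\begin{equation}\label{osc}
|g(\x)-m|\le \frac m4+C|\x-\x_0|^s,\qquad t^\gamma[g]_{C^\gamma(B_t(\x_0))}\le C(m+t^s).
\end{equation}
\end{lemma}

\begin{proof}
For $s\le1$, (\ref{osc}) is immediate. For $s>1$ it follows from the first claim, Taylor's formula and Young's inequality.

To prove the first claim, write $\nabla g(\x_0)=-p{\bf e}$ with $|{\bf e}|=1$ and $p>0$. Let $C_1\ge1$ be a H\"older constant of $\nabla g$. For a small constant $\eps\le1/100$, define $t$ by $C_1t^{s-1}=\eps p$. Since $\nabla g$ is bounded, we may assume $t\le\rho_0$. Suppose that $m\le\eps pt$. Then
\[
|g(\x)+p\,{\bf e}\cdot(\x-\x_0)|\le10\eps pt\qquad\hbox{on }B_{3t}(\x_0).
\]
So $g\le0$ on $B_t(\x_0+(1+10\eps)t{\bf e})$, and $g\le-3pt/4$ on the concentric ball of radius $t/4$. Lemma \ref{hopf} gives
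\[
u(\x_0+20\eps t{\bf e})\ge c\eps pt^3 .
\]
On the other hand $|g|\le90\eps pt$ on $B_{80\eps t}(\x_0)$, so (\ref{growth}) bounds the same value by $C\eps^3pt^3$. This is impossible once $\eps$ is fixed small enough. Hence $m>\eps pt=cp^{s/(s-1)}$.
\end{proof}

\begin{lemma}\label{hess}
The gradient of $V$ is Lipschitz. If $\x\in E$, $\x_0\in E_1$ and $|\x-\x_0|\le\rho_0/2$, then
\begin{equation}\label{smallhess}
|D^2V(\x)|\le C\big(g(\x_0)+|\x-\x_0|^s\big).
\end{equation}
If $B_d(\x)\subset E$, $d\le1$ and $|\x-\x'|\le d/2$, then
\begin{equation}\label{inthess}
|D^2V(\x)-D^2V(\x')|\le C(|\x-\x'|/d)^\gamma .
\end{equation}
\end{lemma}

\begin{proof}
Let $\x_1$ be a point of $E_1$ nearest to $\x$, and let $d=|\x-\x_1|$. By (\ref{growth}) and (\ref{osc}), $u\le Cd^2(g(\x_1)+d^s)$ on $B_{2d}(\x_1)$. On $B_d(\x)$ we have $\PP u=g$, so the Schauder estimate and (\ref{osc}) give $|D^2u(\x)|\le C(g(\x_1)+d^s)$. Another use of (\ref{osc}) replaces $\x_1$ by $\x_0$ and proves (\ref{smallhess}).

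This bound, its analogue for $E_2$ and the interior estimate show that $D^2V$ is bounded on $E$. It vanishes a.e.\ outside $E$, so $V\in W^{2,\infty}$. For (\ref{inthess}), apply the Schauder estimate on $B_d(\x)$ to $V$ minus its first order Taylor polynomial at $\x$.
\end{proof}

We next bound $u_y$ from below. For $\lambda\le\rho_0$, the quotients $(u(\cdot+\lambda\en)-u)/\lambda$ are nonnegative supersolutions of $\PP$ on $\{0<u<15F/16\}$, by (\ref{ueq}). They converge uniformly to $u_y$. We may therefore apply Lemma \ref{hopf} (first case) and the maximum principle to $u_y$ on this set.

\begin{lemma}\label{tube}
If $t\le\rho_0$, $u(\x)\le3F/4$ and $u>0$ on $B_t(\x)$, then $u_y(\x)\ge e^{-C/t}$.
\end{lemma}

\begin{proof}
By the mean value theorem there is a point $\x^*$ vertically above $\x$, at distance at most $2R$, with $3F/4\le u(\x^*)\le7F/8$ and $u_y(\x^*)\ge F/(16R)$. After decreasing $t$ by a constant factor, we have $u_y\ge c$ on $B_{t/4}(\x^*)$.

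Since $u$ is nondecreasing in $y$, every ball $B_t(\z)$ with $\z\in[\x,\x^*]$ lies in $\{0<u<15F/16\}$. By Lemma \ref{hopf}, a lower bound for $u_y$ on $B_{t/4}(\z)$ loses only a constant factor when $\z$ is moved down by at most $t/4$. We reach $\x$ in at most $1+8R/t$ such steps.
\end{proof}

\begin{lemma}\label{cone}
If $a$ is Lipschitz, there is $K$ such that $u_y\ge cu^K$ on $\{u\le F/2\}$.
\end{lemma}

\begin{proof}
Let $0<\delta\le\rho_0$ and $\kappa=1/(1+{\rm Lip}\,a)$. Suppose first that $u(\x)\le F/2$ and $y\ge a(\xb)+\delta$. For $\delta\le t\le\rho_0$, the ball $B_{\kappa t}(\x+(t-\delta)\en)$ lies above the graph of $a$, so $0<u<3F/4$ on it. For $t=\rho_0$, Lemma \ref{tube} gives $u_y\ge c$ on the concentric ball of a quarter of the radius. Lemma \ref{hopf} carries such a bound from $t$ to any value in $[(1-\kappa/4)t,t]$ that is at least $\delta$, at the cost of a constant factor. Hence $u_y(\x)\ge c\delta^{K'}$ for some $K'$. By Lemma \ref{tube}, the same bound holds on $\{u=F/2\}$.

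On $\Omega=\{0<u<F/2,\ y<a+\delta\}$ we have $g\ge-C\delta^\gamma$. Thus $u-C_1\delta^\gamma$ is a subsolution there for large $C_1$. The maximum principle on $\Omega$ now gives
\[
u_y\ge c\delta^{K'}(u-C_1\delta^\gamma)\qquad\hbox{on }\{u\le F/2\}.
\]
At a given point choose $\delta^\gamma=u/(2C_1)$. If $C_1$ is large, then $\delta\le\rho_0$ as required.
\end{proof}

\subsection{Optimal Stopping Regions}

The following proposition limits the steepness of $\tilde a$ in terms of the size of $g$. Its proof is a finite difference version of the directional monotonicity argument for the obstacle problem; see \cite{Caf98} and \cite[Chapter 4]{PSU}.

\begin{proposition}\label{steep}
There are constants $K_0,C_0\ge2$ such that the following holds with $\Theta(\rho)=e^{C_0/\rho}$. Let $\rho\le\rho_0/2$, and let $\x_0=(\xb_0,y_0)\in E_1$ satisfy $g(\x_0)\ge K_0\rho^s$. Then
\[
\tilde a(\xb_0+\zb)\ge y_0-\Theta(\rho)|\zb|^\gamma\qquad\hbox{whenever }\ \Theta(\rho)|\zb|^\gamma\le\rho/4 .
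\]
If $a$ is Lipschitz, the same holds with $\Theta(\rho)=\rho^{-C_0}$.
\end{proposition}

\begin{proof}
Put $m=g(\x_0)$, $r=|\zb|$ and $\tau=\Theta(\rho)r^\gamma$. For large $K_0$, (\ref{osc}) gives $m/2\le g\le3m/2$ on $B_{8\rho}(\x_0)$. Then (\ref{growth}) gives $|\nabla u|\le Cm\rho$ on $B_{2\rho}(\x_0)$. Fix $c_0>0$ with $c_0\PP|\x-\x_0|^2\le1/4$ on $B_1(\x_0)$, and put $\delta=c_0m\rho^2/2$.

If $u>\delta$ at a point of $B_{3\rho/2}(\x_0)$, then $u>0$ on a ball of radius $c\rho$ around it. Lemma \ref{tube} therefore gives
\begin{equation}\label{kappa}
u_y\ge\kappa:=e^{-C/\rho}\qquad\hbox{on }B_{3\rho/2}(\x_0)\cap\{u>\delta\}.
\end{equation}
If $a$ is Lipschitz, Lemma \ref{cone} gives (\ref{kappa}) with $\kappa=\rho^C$.

Let $\lambda=C_1r^\gamma/(m\rho^2)$, where $C_1$ is a large constant chosen below independently of $C_0$. Since $m\ge\rho^s$, we can take $C_0$ so large that $\tau\ge\lambda\max(1,F/\kappa)$. In particular $\lambda\le1$. Define
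\[
v(\x)=u(\xb+\zb,y-\tau),\qquad \Phi=u-(1+\lambda)v+c_0\lambda m|\x-\x_0|^2,
\]
and let $\Omega=B_\rho(\x_0)\cap\{v>0\}$. The coefficients of $\PP$ are Lipschitz and independent of $y$, $u$ belongs to $W^{2,\infty}$, and $g$ decreases in $y$. Hence $\PP v\ge g-Cr^\gamma$ on $\Omega$. For large $C_1$ it follows that
\[
\PP\Phi\le-\lambda m/2+2Cr^\gamma+\lambda m/4\le0\qquad\hbox{on }\Omega .
\]

Clearly $\Phi\ge0$ where $v=0$. Let $\x\in\partial B_\rho(\x_0)$ and $\x'=\x-\tau\en$. Then $v(\x)\le u(\x')+Cr$, and $2Cr\le\lambda\delta$ for large $C_1$. Thus
\[
\Phi(\x)\ge u(\x)-u(\x')-\lambda u(\x')+\lambda\delta .
\]
If $u(\x')\le\delta$, the right side is nonnegative because $u(\x)\ge u(\x')$. Otherwise (\ref{kappa}) holds along $[\x',\x]$, so $u(\x)-u(\x')\ge\kappa\tau\ge\lambda F$, and the right side is again nonnegative.

By the maximum principle $\Phi\ge0$ on $\Omega$. Since $\Phi(\x_0)=-(1+\lambda)v(\x_0)$, we must have $v(\x_0)=0$. This is the assertion.
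\end{proof}

\begin{corollary}\label{cont}
The functions $\tilde a$ and $\tilde b$ are continuous.
\end{corollary}

\begin{proof}
Since $E_1$ is closed, $\tilde a$ is upper semicontinuous. For $t>0$ we have $g(\xb,\tilde a(\xb)-t)>0$. Proposition \ref{steep} at this point gives $\liminf_{\xb'\to\xb}\tilde a(\xb')\ge\tilde a(\xb)-t$.
\end{proof}

\section{The Multi-Dimensional Singular Control Problem}\label{sControl}

Define
\begin{equation}\label{Udef}
U(\xb,y)=\begin{cases}
-\int_y^{\tilde a(\xb)}g(\xb,t)\,dt&\hbox{on }E_1,\\
0&\hbox{on }E,\\
-\int_{\tilde b(\xb)}^y\big(H(\xb,t)-\alpha f_2\big)dt&\hbox{on }E_2 .
\end{cases}
\end{equation}
This function is continuous and nonpositive.

\begin{theorem}\label{upper}
Under Assumption \ref{A}, $W\in C^2(\R^n)$ and
\begin{equation}\label{HJB}
W_y=V,\qquad \alpha W-\LL W=h+U .
\end{equation}
Reflection between $\tilde a$ and $\tilde b$ is an optimal policy. For every compact set $Q$,
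\begin{equation}\label{modulus}
\sup\big\{|D^2W(\x)-D^2W(\x')|:\ \x,\x'\in Q,\ |\x-\x'|\le r\big\}=o\big(|\log r|^{-s}\big)
\end{equation}
as $r\to0$. If $a$ and $b$ are Lipschitz, the left side is $O(r^\theta)$ for some $\theta>0$.
\end{theorem}

The estimate comes from a lemma on vertical lines. Let $M=D^2V$ on $E$ and $M=0$ elsewhere, so that $M=D^2V$ a.e.

\begin{lemma}\label{lines}
As $r=|\xb-\xb'|\to0$, locally uniformly in $\xb$,
\[
\int_{-R}^{R}|M(\xb,t)-M(\xb',t)|\,dt=o\big(|\log r|^{-s}\big).
\]
If $a$ and $b$ are Lipschitz, the integral is $O(r^\theta)$ for some $\theta>0$.
\end{lemma}

\begin{proof}
Define $\rho$ by $\Theta(\rho)=r^{-\gamma/4}$. Thus $\rho=4C_0/(\gamma|\log r|)$ in general, and $\rho=r^{\gamma/(4C_0)}$ in the Lipschitz case. Put $d=\sqrt r$ and $\tau=\Theta(\rho)(2d)^\gamma$. For small $r$,
\[
2d\le\tau\le2r^{\gamma/4}=o(\rho).
\]
Let $\x=(\xb,t)$ and $\x'=(\xb',t)$. If $B_d(\x)$ misses $\partial E$, it lies inside $E$ or outside $E$, and (\ref{inthess}) bounds the integrand by $Cr^{\gamma/2}$. Otherwise pick $\x_0=(\xb_0,y_0)\in\partial E\cap B_d(\x)$. By symmetry assume $\x_0\in E_1$.

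\emph{Case 1: $g(\x_0)>2K_0\rho^s$.} We claim that $|t-\tilde a(\xb)|\le2\tau$. Proposition \ref{steep} at $\x_0$ gives $\tilde a(\xb)\ge y_0-\tau\ge t-2\tau$. Suppose that $\tilde a(\xb)>t+2\tau$. Then $\x_1=(\xb,t+2\tau)$ lies in $E_1$, and (\ref{osc}) gives
\[
g(\x_1)\ge\tfrac34g(\x_0)-C(3\tau)^s\ge K_0\rho^s .
\]
Proposition \ref{steep} at $\x_1$ shows that $\tilde a\ge t+\tau$ within distance $2d$ of $\xb$. So $\x_0$ is an interior point of $E_1$, a contradiction. Since $M$ is bounded, these values of $t$ contribute at most $C\tau$ to the integral.

\emph{Case 2: $g(\x_0)\le2K_0\rho^s$.} By (\ref{smallhess}), $|M(\x)|+|M(\x')|\le C\rho^s$. By (\ref{osc}), $|g(\xb,t)|\le C\rho^s$. Since $g$ is continuous and strictly decreasing in $y$, the length of $\{t:|g(\xb,t)|\le C\rho^s\}$ tends to zero with $\rho$, locally uniformly in $\xb$. These values of $t$ contribute $o(\rho^s)$.

Altogether the integral is at most $Cr^{\gamma/4}+o(\rho^s)$.
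\end{proof}

\emph{Proof of Theorem \ref{upper}.}

\emph{Step 1: a solution of (\ref{HJB}).} Let $W_0(\xb,y)=\int_0^yV(\xb,t)\,dt$. Since $\partial_y$ commutes with $\LL$, the function $q=(\alpha-\LL)W_0-h-U$ has zero distributional derivative in $y$. It is therefore a bounded function of $\xb$. Let $w(\xb)$ be the bounded $W^{2,p}_{loc}$ solution of $(\alpha-\LL)w=-q$ on $\R^{n-1}$. Then $\widehat W=W_0+w$ satisfies (\ref{HJB}) a.e. Its gradient is bounded, and $|\widehat W|\le C(1+|y|)$.

\emph{Step 2: regularity.} On $E$ we have $(\alpha-\LL)\widehat W=h$, so $\widehat W\in C^{2,\gamma}_{loc}(E)$. Given $\xb_0$, choose $y_0$ with $(\xb_0,y_0)\in E$. For $\xb$ near $\xb_0$ and $i,j<n$, in the sense of distributions,
\[
\partial_{ij}\widehat W(\xb,y)=\partial_{ij}\widehat W(\xb,y_0)+\int_{y_0}^yM_{ij}(\xb,t)\,dt .
\]
The first term is H\"older continuous. The second is Lipschitz in $y$, and Lemma \ref{lines} controls its dependence on $\xb$. The remaining second derivatives are the components of $\nabla V$, which are Lipschitz. Hence $\widehat W$ is $C^2$ with the stated moduli, and it satisfies (\ref{HJB}) everywhere.

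\emph{Step 3: verification.} This step is the usual one, as in \cite{FT02,Yang}. Since $h$ is bounded below, a policy of finite cost has $E_\x\int e^{-\alpha t}dA^{(i)}_t<\infty$ for $i=1,2$. It follows that $e^{-\alpha T}E_\x|\widehat W({\bf X}_T)|\to0$. It\^o's formula, with $U\le0$ and $-f_1\le\widehat W_y\le f_2$, now gives $\widehat W\le k_{\mathcal S}$.

The processes $\tilde a(\bar{\bf X}_t)$ and $\tilde b(\bar{\bf X}_t)$ do not depend on the policy. They are continuous by Corollary \ref{cont}, and their distance is at least $\rho_0$. The Skorokhod problem between two such barriers has a unique solution, which is adapted, has locally finite variation and can jump only at time $0$ \cite{BKR}. Under this policy $U({\bf X}_t)=0$, and $A^{(i)}$ acts only in $E_i$. So It\^o's formula gives $\widehat W=k_{\mathcal S}$. Hence $\widehat W=W$.
\endproof

\section{Sharpness of the Modulus}\label{sEx}

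In this section $n=2$, points are written $\z=(x,y)$, $\LL=\Delta$ and $\alpha=1$. The examples extend to every $n\ge2$ by letting $h$ be independent of the additional variables.

\begin{theorem}\label{ex1}
Let $s\in(0,2]$ and $f_1=f_2=1$. Let $\omega_1,\omega_2$ be positive nondecreasing functions with $\omega_1(r)=o(|\log r|^{-s})$ and $\omega_2(r)=o(1)$ as $r\to0$. There are a cost $h$ satisfying Assumption \ref{A} with exponent $s$, and points $\z_k=(x_k,y_k)$ and $\z_k'=(x_k',y_k)$ tending to the origin, such that
\[
\frac{|D^2W(\z_k)-D^2W(\z_k')|}{\omega_1(|\z_k-\z_k'|)}\to\infty,\qquad
\frac{|\tilde a(x_k)-\tilde a(x_k')|}{\omega_2(|x_k-x_k'|)}\to\infty .
\]
If $s=2$, then $h$ is $C^\infty$ and all derivatives of $H$ are bounded.
\end{theorem}

\begin{theorem}\label{ex2}
Let $f_1=f_2=1$. There is a $C^\infty$ cost $h$ satisfying Assumption \ref{A}, with all derivatives of $H$ bounded, for which $b$ is smooth and Lipschitz and
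\[
|a(x)-a(x')|\le C|x-x'|\log^2\frac1{|x-x'|}\qquad\hbox{for }0<|x-x'|\le\tfrac12,
\]
but neither $D^2W$ nor $\tilde a$ is H\"older continuous in any neighborhood of the origin.
\end{theorem}

We shall prescribe $g$ and a small constant $F$, and then put
\[
f_1=f_2=F/2,\qquad H=-g-F/2,\qquad h(x,y)=\int_0^yH(x,t)\,dt .
\]
Multiplying all costs by $2/F$ restores $f_1=f_2=1$. We need four preliminary results. The first is Caffarelli's nondegeneracy estimate \cite{Caf98}, in a strip.

\begin{lemma}\label{nondeg}
Let $S=\{|x|<\eps\}$, $\z\in S$ and $u(\z)>0$. Suppose that $g\ge m>0$ on $B_t(\z)$, and that $u=0$ on the possibly empty set $\partial S\cap\overline{B_t(\z)}$. Then $u>mt^2/4$ at some point of $S\cap\partial B_t(\z)$.
\end{lemma}

\begin{proof}
The function $u-m|\cdot-\z|^2/4$ is subharmonic on $S\cap B_t(\z)\cap\{u>0\}$ and positive at $\z$. It is therefore positive at a boundary point of this set, and $u$ cannot vanish at that point.
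\end{proof}

The second result confines $E$ to a narrow channel by halving its width repeatedly.

\begin{lemma}\label{confine}
Let $w_j=2^{-j}w_0$, let $m_{-1}=m_0\ge m_1\ge\cdots>0$, and let $F=m_0w_0^2/100$. Suppose that the heights $Y_j$ satisfy, for $0\le j<J$,
\begin{gather}
g(x,Y_j)\ge-\frac{m_j}{100}\ \hbox{ for }|x|\le w_j,\qquad g(x,Y_j)\ge m_j\ \hbox{ for }\frac{w_j}4\le|x|\le w_j,\label{c1}\\
Y_j-Y_{j+1}\ge w_j\big(4+\log(m_{j-1}/m_j)\big).\label{c2}
\end{gather}
Then, for $1\le j\le J$ and $y\le Y_j$,
\[
u(\pm w_j,y)=0,\qquad u(x,y)\le F_j:=m_{j-1}w_{j-1}^2/100\quad\hbox{for }|x|\le w_j .
\]
\end{lemma}

\begin{proof}
The bounds (\ref{c1}) persist for $y\le Y_j$, since $g$ decreases in $y$. Let $0\le j<J$, and assume the conclusion for $j$ if $j\ge1$. We first show that
\begin{equation}\label{c3}
u\le F_{j+1}\qquad\hbox{for }|x|\le w_j,\ y\le Y_{j+1}+w_j/4 .
\end{equation}
For $j=0$ this holds because $F_1=F$. For $j\ge1$, consider on the half strip $\{|x|<w_j,\ y<Y_j\}$ the function
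\[
\psi=\frac{m_j}{200}(w_j^2-x^2)+2F_j\,e^{(y-Y_j)/w_j}\cos\frac x{w_j}.
\]
It satisfies $\PP\psi\le-m_j/100\le g$. It dominates $u$ on the boundary, since $2\cos1>1$. Hence $u\le\psi$. In the region of (\ref{c3}), condition (\ref{c2}) gives $\psi\le(\frac12+8e^{-15/4})F_{j+1}\le F_{j+1}$, which proves (\ref{c3}).

Now suppose that $u(\pm w_j/2,y)>0$ for some $y\le Y_{j+1}$. Lemma \ref{nondeg} with $t=w_j/4$ gives a point in the region of (\ref{c3}) where $u>m_jw_j^2/64>F_{j+1}$. This is impossible, so the conclusion holds for $j+1$.
\end{proof}

The third result shows that a long channel has an almost vertical wall, across which $\Delta W$ changes abruptly.

\begin{proposition}\label{wall}
Let $T_k=[-\eps_k,\eps_k]\times I_k$ be rectangles shrinking to the origin, where $I_k$ has length $8\ell_k$ and $N_k=\ell_k/\eps_k\to\infty$. Let $g_k(x)$ be continuous, even and nondecreasing in $|x|$. Suppose that, for large $k$,
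\begin{enumerate}
\item $u<F$ on $T_k$, and $u=0$ on the vertical sides of $T_k$;
\item $|g-g_k|\le e^{-N_k}$ on $T_k$;
\item $\nu_k=\eps_k^{-1}\int_0^{\eps_k}g_k^-(x)\,dx$ is positive, and $|\log\nu_k|+|\log\ell_k|=o(N_k)$.
\end{enumerate}
Then for large $k$ there are points $\z_k,\z_k'\in T_k$ of equal height, with abscissas $x_k,x_k'$, such that $|x_k-x_k'|\le r_k:=e^{-N_k/3}$ and
\[
\Delta W(\z_k)-\Delta W(\z_k')\ge\frac{\nu_k\ell_k}{10},\qquad \tilde a(x_k)-\tilde a(x_k')\ge\frac{\ell_k}2 .
\]
\end{proposition}

\begin{proof}
We drop the index $k$, except on $g_k$, and translate so that $I=[-4\ell,4\ell]$. By condition 3, every fixed positive power of $r$ is $o(\nu\ell)$ and $o(\ell)$.

\emph{Step 1: a point of the wall where $g$ is not small.} On $T'=[-\eps,\eps]\times[-\ell,\ell]$ let
\[
\phi=\cosh(\lambda x)\cos\frac{\pi y}{2\ell},\qquad \lambda^2=1+\frac{\pi^2}{4\ell^2}.
\]
Then $\PP\phi=0$, and $\cosh(\lambda x)\le2$ for large $k$. On the vertical sides of $T'$, both $u$ and $\nabla u$ vanish. On the horizontal sides, $\phi$ vanishes and its outer normal derivative is negative. Green's identity and (\ref{ueq}) give
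\[
\int_{T'}gI_{\{u>0\}}\,\phi=\int_{T'}\phi\,\PP u\ge0 .
\]
Let $G$ be the supremum of $g_k^+$ over $T'\cap\{u>0\}$. Since $g\ge0$ where $u=0$, we have $gI_{\{u>0\}}\le G-g_k^-+e^{-N}$ on all of $T'$. Integrating against $\phi$ yields $2(G+e^{-N})\ge\nu$, so $G>\nu/3$.

Take a point of $T'$ where $u>0$ and $g_k>\nu/3$. Move it horizontally away from the axis until $u$ first vanishes, at $\z_0=(x_0,y_0)\in T'$. Then $g(\z_0)\ge\nu/3-e^{-N}$. By H\"older continuity, $g\ge\nu/4$ on $B_r(\z_0)$. Apply Lemma \ref{nondeg} with radius $r/2$, at a point of the segment just traversed that lies within $r/2$ of $\z_0$. We obtain a point $(x',y')$ with
\begin{equation}\label{nd}
|x'|<\eps,\qquad |(x',y')-\z_0|\le r,\qquad u(x',y')>\nu r^2/64 .
\end{equation}

\emph{Step 2: $u$ hardly depends on $y$.} On $[-\eps,\eps]\times[-3\ell,3\ell]$ let
\[
D(x,y)=u(x,y)-u(x,y-\ell).
\]
Then $0\le D\le F$, and $D=0$ on the vertical sides. Where $D>0$ we have $u>0$, so (\ref{ueq}) and condition 2 give $\PP D\ge-2e^{-N}$ there. By the maximum principle,
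\[
D\le2e^{-N}+2F\cos\frac x\eps\cdot\frac{\cosh(y/\eps)}{\cosh3N}.
\]
Thus $D\le(2+4F)e^{-N}$ for $|y|\le2\ell$. For large $k$ this is less than $\nu r^2/64=\nu e^{-2N/3}/64$. By (\ref{nd}), $u(x',y'-\ell)>0$.

\emph{Step 3: the change in $\Delta W$.} Put $\z=(x_0,y'-\ell)$ and $\z'=(x',y'-\ell)$. We have $\tilde a(x')<y'-\ell\le y_0-\ell/2$ and $\tilde a(x_0)\ge y_0$, which proves the claim on $\tilde a$.

Since $\z'\in E$, $U(\z')=0$. The segment from $\z$ to $\z_0$ lies in $E_1$ and has length at least $\ell/2$, and $g\ge\nu/4$ on it. So $U(\z)\le-\nu\ell/8$ by (\ref{Udef}). Finally $\Delta W=W-h-U$ by (\ref{HJB}), and $W-h$ changes by at most $Cr^\gamma=o(\nu\ell)$ between $\z$ and $\z'$.
\end{proof}

The last preliminary result makes the data strictly monotone without disturbing the channels. Fix a smooth nondecreasing function $\beta$ with $\beta=0$ on $(-\infty,1]$ and $\beta=1$ on $[2,\infty)$.

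\begin{lemma}\label{tilt}
Let $a_0:\R\to[0,1/2]$ be continuous, constant on $\{|x|\ge1/2\}$, and zero at $0$. Let $Q_k\subset\{|y|\le1\}$ be compact sets shrinking to the origin, and let $\eta_k>0$. There is a smooth function $\vartheta$, bounded with all its derivatives and independent of $x$ for $|x|\ge1$, such that
\begin{gather*}
\vartheta=0\hbox{ on the graph of }a_0,\qquad \vartheta_y<0\hbox{ off this graph},\\
|\vartheta|\le\eta_k\hbox{ on }Q_k,\qquad |\vartheta|\ge4\hbox{ for }|y|\ge2 .
\end{gather*}
If $a_0\equiv0$, then $\vartheta$ can be taken independent of $x$.
\end{lemma}

\begin{proof}
For each point off the graph there is a product of a cutoff in $x$ and a smooth step in $y$ that is nonincreasing in $y$, vanishes near the graph, and has negative $y$-derivative at that point. The cutoff can be taken constant on $\{|x|\ge1\}$, and equal to $1$ if $a_0\equiv0$. Countably many such products $\vartheta_i$ serve all points. Put
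\[
\vartheta=-4\,{\rm sign}(y)\,\beta(|y|)+\sum_{i\ge1}c_i\vartheta_i .
\]
Each $\vartheta_i$ vanishes on all but finitely many $Q_k$. So we can choose $c_i>0$ with $c_i\|\vartheta_i\|_{C^i}\le2^{-i}$ and with $c_i|\vartheta_i|\le2^{-i}\eta_k$ on $Q_k$ for every $k$.
\end{proof}

\emph{Proof of Theorem \ref{ex1}.}
Let $t_k=20^{-k}$, $w_j=2^{-j}/24$, $m_j=\frac12(w_j/4)^s$ and $F=m_0w_0^2/100$. For integers $2\le J_1<J_2<\cdots$ put
\[
\eps_k=w_{J_k},\qquad q_k=10^{-4}\eps_k^s,\qquad N_k=t_k/\eps_k,\qquad r_k=e^{-N_k/3}.
\]
Choose each $J_k$ so large that
\begin{equation}\label{choice}
\eps_k\le t_k^2,\quad q_k\le10^{-7}t_k^{k+2},\quad \omega_1(r_k)N_k^s\le\frac{t_k^{1+s}}k,\quad \omega_2(r_k)\le\frac{t_k}k .
\end{equation}
This is possible because $N_k=3|\log r_k|$.

Take $\vartheta(y)$ from Lemma \ref{tilt} with $a_0\equiv0$, $Q_k=\{0\}\times[0,t_{k-1}]$ and $\eta_k=\min(q_k,e^{-N_k})$. Let $\chi$ be even, nondecreasing in $|x|$ and smooth away from $0$, with $\chi=|x|^s$ for $|x|\le1$ and $\chi=2$ for $|x|\ge2$. Define
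\[
g(x,y)=\chi(x)-\varphi(y),\qquad \varphi(y)=\sum_{k\ge1}(q_k-q_{k+1})\beta(y/t_k)-\vartheta(y).
\]
By (\ref{choice}), $\varphi$ is smooth with bounded derivatives, and it is strictly increasing. Also $g\ge4$ for $y\le-2$ and $g\le-2<-F$ for $y\ge2$. So Assumption \ref{A} holds with exponent $s$, and $g$ is smooth if $s=2$. The function $\varphi$ is a staircase:
\[
\varphi\le2q_k\ \hbox{ on }[0,t_{k-1}],\qquad |\varphi-q_k|\le e^{-N_k}\ \hbox{ on }[2t_k,t_{k-1}].
\]
In particular $\varphi(y)\le2\cdot10^{-7}y^2$ on $[0,1]$.

Fix $k$. We apply Lemma \ref{confine} with $J=J_k$ and $Y_j=10t_k+12w_j$. Condition (\ref{c2}) holds because $6\ge4+s\log2$. For (\ref{c1}) it suffices to show $\varphi(Y_j)\le w_j^s/5000$, since this is less than $m_j/100$. If $Y_j\le t_{k-1}$, then $\varphi(Y_j)\le2q_k\le w_j^s/5000$. Otherwise $Y_j\le24w_j\le1$, and $\varphi(Y_j)\le2\cdot10^{-7}(24w_j)^2\le w_j^s/5000$.

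Hence condition 1 of Proposition \ref{wall} holds on $T_k=[-\eps_k,\eps_k]\times[2t_k,10t_k]$, where $\ell_k=t_k$. Condition 2 holds with $g_k=|x|^s-q_k$. Moreover $\nu_k=c_s\eps_k^s$ with $c_s>0$ depending only on $s$. Since $N_k\ge\eps_k^{-1/2}$, condition 3 holds too. The proposition and (\ref{choice}) give points at distance at most $r_k$ with
\[
\Delta W(\z_k)-\Delta W(\z_k')\ge\frac{c_s}{10}\,t_k^{1+s}N_k^{-s}\ge\frac{c_sk}{10}\,\omega_1(r_k),\qquad
\tilde a(x_k)-\tilde a(x_k')\ge\frac k2\,\omega_2(r_k).
\]
This proves the theorem.
\endproof

In that example $a$ is itself very steep on the steps of the staircase. In the next one we keep the positive and negative parts of $g$ apart, which leaves room for a much gentler curve between them.

\emph{Proof of Theorem \ref{ex2}.}
Let $j_0=1000$, $w_j=2^{-j}$, $Y_j=j^22^{-j}$ and $\beta_j(y)=\beta(10y/Y_j-9)$. Thus $\beta_j=0$ for $y\le Y_j$ and $\beta_j=1$ for $y\ge1.1Y_j$. Note that $1.1Y_{j+1}\le0.6Y_j$ for $j\ge j_0-1$. Put
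\[
g^0(x,y)=\sum_{j\ge j_0}\frac1{j!}\Big[\beta\Big(\frac{8|x|}{w_j}\Big)\big(1-\beta_j(y)\big)-\Big(1-\beta\Big(\frac{32|x|}{w_j}\Big)\Big)\beta_j(y)\Big].
\]
The derivatives of order $i$ of the $j$th term are $O(2^{ij}/j!)$, so $g^0$ is smooth with bounded derivatives. It is even, nondecreasing in $|x|$ and nonincreasing in $y$.

Let $a_0$ be the even function with $a_0(0)=0$ and $a_0(w_j/16)=Y_j$ for $j\ge j_0-1$, affine between these nodes and constant beyond the largest one. Its slope between $w_j/16$ and $w_{j-1}/16$ is at most $32j^2$. Hence $|a_0'(x)|\le C\log^2(1/|x|)$ for $|x|\le1/2$, and $a_0$ has the modulus in the statement.

The positive part of the $j$th term of $g^0$ vanishes outside $\{|x|>w_j/8,\ y<1.1Y_j\}$, a set below the graph of $a_0$. The negative part vanishes outside $\{|x|<w_j/16,\ y>Y_j\}$, a set above the graph. So $g^0=0$ on the graph. Take $\vartheta$ from Lemma \ref{tilt} with
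\[
Q_j=[-w_j,w_j]\times[0,Y_j],\qquad \eta_j=\min\Big(\frac1{j\cdot j!},\,e^{-j^2/20}\Big).
\]
Put $g=g^0+\vartheta$, $m_j=1/(2\cdot j!)$ and $F=m_{j_0}w_{j_0}^2/100$. Then Assumption \ref{A} holds, and $a=a_0$. The graph of $b$ is the set $\{g=-F\}$, on which $g_y<0$. So $b$ is smooth. It is constant for $|x|\ge1$, and hence Lipschitz.

We apply Lemma \ref{confine} with indices starting from $j_0$. At height $Y_j$, only the positive parts with index $i\le j$ and the negative parts with index $i>j$ are present. Since $\sum_{i>j}1/i!\le1/(j\cdot j!)$, we get
\begin{align*}
g(x,Y_j)&\ge-2/(j\cdot j!)\ge-m_j/100&&\hbox{for }|x|\le w_j,\\
g(x,Y_j)&\ge1/j!-\eta_j\ge m_j&&\hbox{for }w_j/4\le|x|\le w_j .
\end{align*}
Also $Y_j-Y_{j+1}=w_j(j^2-(j+1)^2/2)\ge w_j(4+\log j)$. Thus (\ref{c1}) and (\ref{c2}) hold.

It follows that condition 1 of Proposition \ref{wall} holds for large $j$ on $T_j=[-w_j,w_j]\times[0.6Y_j,Y_j]$. Here $\ell_j=Y_j/20$ and $N_j=j^2/20$. On $T_j$ the function $g^0$ does not depend on $y$. We take it as $g_j$, and condition 2 follows. For $|x|\le w_j/64$ we have $g_j\le-1/(j+1)!$, so
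\[
\frac1{64\,(j+1)!}\le\nu_j\le1 .
\]
Therefore $|\log\nu_j|+|\log\ell_j|=O(j\log j)=o(N_j)$, which is condition 3.

The proposition gives pairs of points at distance at most $e^{-j^2/60}$, tending to the origin, between which both $\Delta W$ and $\tilde a$ change by at least $e^{-Cj\log j}$. This rules out every H\"older exponent.
\endproof

\begin{remark}
{\rm Theorem \ref{ex1} also limits a priori estimates for problems with smooth $a$ and $b$. Take its cost $h$ for $s=2$ and put $h_\delta=h+\delta\log\cosh y$ for $0<\delta\le1$. The functions $H_\delta$ are bounded in every $C^i$, uniformly in $\delta$. Since $\partial_yH_\delta>0$, the curves $a_\delta,b_\delta$ are smooth, and they are constant for $|x|\ge2$. Using the optimal policy for $h$ gives $0\le W_\delta-W\le C\delta$. If the Hessians $D^2W_\delta$ had a common modulus $C\omega_1$ near the origin, then so would $D^2W$, by the Arzel\`a--Ascoli theorem. Hence they have none.}
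\end{remark}

\section*{Concluding Remarks}

Under Assumption \ref{A}, the $C^2$ regularity of the value function and the optimality of reflection need none of the geometric hypotheses of \cite{Yang}. Without those hypotheses the Hessian has modulus $o(|\log r|^{-s})$, and this is the best possible statement for every $s\le2$. The case $s=2$ remains best possible for infinitely smooth costs. The Lipschitz condition on $a$ and $b$ yields a H\"older modulus, and for that purpose it cannot be weakened by a factor $\log^2(1/r)$. We have not determined the best H\"older exponent in the Lipschitz case, nor what happens for moduli of $a$ between $r$ and $r\log^2(1/r)$.

\begin{thebibliography}{99}

\bibitem{BF74} {\sc A. Bensoussan and A. Friedman}, {\em Nonlinear variational inequalities and differential games with stopping times}, J. Funct. Anal., 16 (1974), pp.~305--352.

\bibitem{BKR} {\sc K. Burdzy, W. Kang and K. Ramanan}, {\em The Skorokhod problem in a time-dependent interval}, Stochastic Process. Appl., 119 (2009), pp.~428--452.

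\bibitem{Caf98} {\sc L. A. Caffarelli}, {\em The obstacle problem revisited}, J. Fourier Anal. Appl., 4 (1998), pp.~383--402.

\bibitem{CDP} {\sc C. Cai, T. De Angelis and J. Palczewski}, {\em On the continuity of optimal stopping surfaces for jump-diffusions}, arXiv:2109.10810.

\bibitem{CQ26} {\sc X. Chen and S. Qian}, {\em Regularity of concave singular control value functions}, arXiv:2609.23028.

\bibitem{DS19} {\sc T. De Angelis and G. Stabile}, {\em On Lipschitz continuous optimal stopping boundaries}, SIAM J. Control Optim., 57 (2019), pp.~402--436.

\bibitem{DF23} {\sc J. Dianetti and G. Ferrari}, {\em Multidimensional singular control and related Skorokhod problem: sufficient conditions for the characterization of optimal controls}, arXiv:2103.08487.

\bibitem{FT02} {\sc M. Fukushima and M. Taksar}, {\em Dynkin games via Dirichlet forms and singular control of one-dimensional diffusions}, SIAM J. Control Optim., 41 (2002), pp.~682--699.

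\bibitem{GT} {\sc D. Gilbarg and N. S. Trudinger}, {\em Elliptic Partial Differential Equations of Second Order}, 2nd ed., Springer, Berlin, 1983.

\bibitem{Gl63} {\sc G. Glaeser}, {\em Racine carr\'ee d'une fonction diff\'erentiable}, Ann. Inst. Fourier, 13 (1963), pp.~203--210.

\bibitem{Liu26} {\sc Y. Liu}, {\em Free boundary regularity in obstacle problems with a degenerate forcing term}, arXiv:2602.10617.

\bibitem{PSU} {\sc A. Petrosyan, H. Shahgholian and N. Uraltseva}, {\em Regularity of Free Boundaries in Obstacle-Type Problems}, Amer. Math. Soc., Providence, RI, 2012.

\bibitem{SS91} {\sc H. M. Soner and S. E. Shreve}, {\em A free boundary problem related to singular stochastic control: the parabolic case}, Comm. Partial Differential Equations, 16 (1991), pp.~373--424.

\bibitem{Taksar85} {\sc M. Taksar}, {\em Average optimal singular control and a related stopping problem}, Math. Oper. Res., 10 (1985), pp.~63--81.

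\bibitem{Yang} {\sc Y. Yang}, {\em A multi-dimensional stochastic singular control problem via Dynkin game and Dirichlet form}, arXiv:1209.2639.

\bibitem{Yer16} {\sc K. Yeressian}, {\em Obstacle problem with a degenerate force term}, Anal. PDE, 9 (2016), pp.~397--437.

\end{thebibliography}

\end{document}
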